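\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\VF}{V_{\rm F}}
\newcommand{\tauC}{\widehat\tau_{\rm C}}
\newcommand{\vC}{\widehat v_{\rm C}}
\newcommand{\sg}{\mathsf{g}}

\begin{document}

\title{\Large\bf Regular fractions are necessary and sufficient for\\ full-factorial precision under effect sparsity}
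\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a two-level factorial experiment has far more treatment combinations than units, inference from a fraction usually assumes that the aliased effects are zero. We remove this assumption by running several independent random regular fractions and taking a clipped mean of their contrasts. Under a moment condition, and for any number of factors, the estimator is asymptotically normal under randomization, and its Wald interval is asymptotically conservative. With $N$ units and $o(N)$ active effects, whichever they are, it has the asymptotic variance and the interval length of the full factorial design. No design attains this variance for more active effects. Our main result is a converse. When the number of active effects is proportional to $N$, the minimax precision per unit of any design is at most $\rho/V+(1-\rho)/(V+B)$ in the limit. Here $V$ measures the variation between units, $B$ is the sum of squares of the other effects, and $\rho$ is the share of units that lie in a few regular fractions of at most $N$ cells. As the proportion tends to zero, the bound is attained for every $\rho$. Independent randomization and Paley's Plackett--Burman designs gain nothing from such sparsity, whatever the estimator.
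\end{abstract}

\noindent{\it Keywords:} design-based inference; effect sparsity; fractional factorial design; minimax risk; nonregular design.

\section{Introduction}

With $K$ two-level factors and $N$ units, the full factorial design cannot be run once $2^K$ exceeds $N$. The experimenter must then choose some of the treatment combinations (cells). A regular fraction aliases any two effects either completely or not at all \citep{box1961}. A nonregular design, such as those of \citet{plackett1946}, spreads the aliasing thinly, and is often preferred for that reason \citep{hamada1992,deng1999}. Conjoint and perturbation experiments draw each unit's cell independently \citep{hainmueller2014,shyamal2025}. The hope is that little is lost when few effects are active \citep{box1986}. We ask which designs estimate a given effect as precisely as the full design would, for how many active effects, and whether the inference stays valid when sparsity fails.

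We treat the potential outcomes as fixed, following \citet{dasgupta2015}. In this framework, \citet{pashley2023} and \citet{chen2026} studied regular fractions with $K$ fixed, and \citet{chang2026} studied Plackett--Burman designs. A fixed regular fraction estimates the target effect only if the aliased effects vanish or cancel. \citet[Theorem 1(iv)]{chen2026} showed that drawing the fraction at random removes the bias and adds the squares of the aliased effects to the variance, and he listed nonregular fractions as an open direction. Randomized designs of this kind go back to \citet{dempster1960} and \citet{ehrenfeld1961}. \citet{shi2025} let $K$ grow and exploited sparsity, in designs that run every cell. Lasso adjustment is efficient in randomized experiments with $s$ active regressors among $p$ when $s\log p=o(N)$ \citep{wager2016}. With all $2^K$ effects as candidates, that condition reads $sK=o(N)$.

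Our starting point is that the variance of a randomized fraction misrepresents its error. Under sparsity, the added variance comes from the rare event that an active effect is aliased with the target. We therefore run several independent fractions and clip their contrasts around the median. For arbitrary effects, the tails of the aliasing error are so nearly symmetric that clipping causes no first-order bias. This gives a central limit theorem and a valid interval with no assumption on aliasing or sparsity (Theorem \ref{thm:inference}). The interval has the length of the full design's when $o(N)$ effects are active, for any $K$, and no design attains the full design's variance beyond this range (Theorem \ref{thm:threshold}).

We then show that regular fractions are the only way to obtain this precision. Theorem \ref{thm:regular} bounds the precision of every design and estimator in terms of the share of units that lie in a few regular fractions, and the bound is sharp. All other units are worth no more than they would be if every effect were active. Proposition \ref{prop:weak} treats independent randomization, and shows that weak partial aliasing fails even when the active effects are known to be two-factor interactions.

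Several ingredients have precedents. Taking a median over random hashings is the idea of the count sketch \citep{charikar2004}, and \citet{gopalan2011} hashed Walsh coefficients into random cosets. In numerical integration, \citet{pan2023} showed that the median of randomized digital nets can be far more accurate than their mean, and \citet{pan2024} showed that the error has a small third moment. The closest result to Theorem \ref{thm:inference} is that of \citet{pan2025}. He separated large from small Walsh coefficients, as we do, and obtained valid quantile intervals for a class of infinitely differentiable integrands in a fixed dimension. Theorem \ref{thm:inference} needs no decay of the coefficients and is uniform in $K$. The converse combines a Fisher information inequality, in the spirit of the score representations of \citet{nourdin2014}, with the polynomial Freiman--Ruzsa theorem of \citet{gowers2025}. We know of no earlier result like Theorem \ref{thm:regular}.

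\section{Setup}

\subsection{Factorial effects}

The cells form the group $\cZ=\{-1,+1\}^K$ under coordinatewise multiplication. Unit $i$ has fixed potential outcomes $Y_i(z)$, receives the cell $Z_i$, and reveals $Y_i=Y_i(Z_i)$. A word $w$ is a subset of $\{1,\ldots,K\}$, its contrast is $g_w(z)=\prod_{l\in w}z_l$, and $ww'$ is the symmetric difference of two words. For every word, including $\emptyset$, let
\[
\tau_i(w)=\frac{1}{2^{K-1}}\sum_{z\in\cZ}g_w(z)Y_i(z),\qquad \tau(w)=\frac1N\sum_{i=1}^N\tau_i(w),
\]
so that $2Y_i(z)=\sum_w\tau_i(w)g_w(z)$. The target is $\tau(k)$ for a given word $k\neq\emptyset$. An effect $\tau(w)$ with $w\neq k$ is active if it is not zero. With $S^2$ denoting the variance across units with divisor $N-1$, define
\[
V=\frac{4}{2^K}\sum_{z\in\cZ}S^2\{Y(z)\}=\sum_wS^2\{\tau(w)\},\qquad \VF=V-S^2\{\tau(k)\},\qquad B=\sum_{w\neq k}\tau(w)^2.
\]
In the balanced full design, the usual estimator has variance $\VF/N$, and its variance estimator has mean $V/N$ \citep{dasgupta2015,chen2026}. Both quantities remain defined when $N<2^K$, and they are our benchmarks.

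\subsection{Regular fractions}

A regular fraction is a coset of a subgroup of $\cZ$. Equivalently, it is a nonempty set of cells obtained by fixing the signs of some contrasts. Let $n=2^m$. A \emph{random fraction} with $n$ runs is obtained from independent uniform draws of a matrix $\mathsf A\in\F^{K\times m}$ and a vector $\mathsf b\in\F^K$. Its runs are indexed by $x\in\F^m$, and run $x$ uses the cell $z(x)$ with $z_l(x)=(-1)^{(\mathsf Ax+\mathsf b)_l}$. These cells form a regular fraction with at most $n$ cells. With $\mathsf e(w)\in\F^K$ the indicator vector of $w$, its defining contrast subgroup and its signs are
\[
G=\{w:\mathsf A^\top\mathsf e(w)=0\},\qquad \chi(w)=(-1)^{\mathsf b^\top\mathsf e(w)}.
\]

\begin{lemma}\label{lem:fraction}
(i) The cells of any two distinct runs are independent and uniform on $\cZ$.

(ii) For every word, $n^{-1}\sum_xg_w\{z(x)\}=\chi(w)1(w\in G)$.

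(iii) Words whose indicator vectors span a space of dimension $d$ all lie in $G$ with probability $n^{-d}$. The signs are independent of $G$, satisfy $\chi(w)\chi(w')=\chi(ww')$, and have mean zero for $w\neq\emptyset$.
\end{lemma}

The proof is in \S\ref{s:alias} of the Supplementary Material. By part (iii), each other effect is aliased with the target with probability $1/n$.

\subsection{Designs and estimators}

\begin{definition}[Designs]\label{def:design}
A design is any distribution of $Z=(Z_1,\ldots,Z_N)$ that does not depend on the potential outcomes. Under the independent design $\cD_{\rm I}$, the $Z_i$ are independent and uniform on $\cZ$. For $Rn\leq N$, the design $\cD_{R,n}$ draws $R$ independent random fractions with $n$ runs each, adds $N-Rn$ runs with independent uniform cells, and assigns the units to these $N$ runs completely at random.
\end{definition}

\begin{definition}[Estimators]\label{def:est}
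Under $\cD_{R,n}$, let $\cU_r$ be the set of units in fraction $r$, let $\widehat\delta_r=2n^{-1}\sum_{i\in\cU_r}g_k(Z_i)Y_i$, and let $\widehat\delta_{\rm med}$ be the median of $\widehat\delta_1,\ldots,\widehat\delta_R$. With $T=R^{2/5}$ and $\psi(x)=\max\{-T,\min(x,T)\}$, put
\[
\widetilde\delta_r=\widehat\delta_{\rm med}+n^{-1/2}\psi\{n^{1/2}(\widehat\delta_r-\widehat\delta_{\rm med})\}.
\]
The clipped estimator is $\tauC=R^{-1}\sum_r\widetilde\delta_r$, with estimated variance $\vC=R^{-2}\sum_r(\widetilde\delta_r-\tauC)^2$.
\end{definition}

Under both $\cD_{\rm I}$ and $\cD_{R,n}$, the $Z_i$ are uniform and pairwise independent. Hence the linear estimator $\widehat\tau_{\rm L}=2N^{-1}\sum_ig_k(Z_i)Y_i$ is unbiased under both designs, with the same variance,
\begin{equation}\label{eq:linear}
N\,\mathrm{var}(\widehat\tau_{\rm L})=\frac1N\sum_{i=1}^N\sum_{w\neq k}\tau_i(w)^2=(1-N^{-1})\VF+B.
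\end{equation}
The term $B$ is what this estimator pays for not running the full design. Centering the outcomes removes only its summand $\tau(\emptyset)^2$.

\section{Inference without the aliasing assumption}

\begin{assumption}\label{ass:moment}
For a fixed constant $M$, $(N2^K)^{-1}\sum_{i=1}^N\sum_{z\in\cZ}|Y_i(z)|^5\leq M^5$.
\end{assumption}

\begin{theorem}\label{thm:inference}
Let Assumption \ref{ass:moment} hold, and use $\cD_{R,n}$ with $N=Rn$ and $R\geq12$. There is a number $B_R$, determined by the design and the population effects, with
\begin{equation}\label{eq:BR}
0\leq B_R\leq\sum_{w\neq k}\min\left\{\tau(w)^2,\ \frac{R^{9/5}}{N}\right\},
\end{equation}
for which the following hold. The constant $C$ depends only on $M$.

(i) $|N\E\{\tauC-\tau(k)\}^2-(\VF+B_R)|\leq C(R^{-1/10}+n^{-1/2})$.

(ii) $\E|N\vC-(V+B_R)|\leq C(R^{-1/10}+n^{-1/2})$.

(iii) Along any sequence with $R\to\infty$, $n\to\infty$ and $\liminf\VF>0$, and with $K$ arbitrary,
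\[
N^{1/2}\{\tauC-\tau(k)\}/(\VF+B_R)^{1/2}\to\mathcal N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

The proof is in \S\ref{s:inference}. The theorem assumes neither additivity nor sparsity, and $R$ may grow arbitrarily slowly. Compared with \eqref{eq:linear}, each other effect now contributes at most $R^{9/5}/N$. The main difficulty is the bias. A central limit theorem that is uniform over populations needs $T=o(R^{1/2})$. A variance bound alone controls the clipping bias of one standardized contrast only by $O(T^{-1})$, which is then too large. Lemma \ref{lem:s-alias} uses the algebra of regular fractions to improve this to $O(T^{-3/2})$.

\begin{corollary}\label{cor:interval}
Under the conditions of Theorem \ref{thm:inference}(iii), the Wald interval based on $\tauC$ and $\vC$ has asymptotic coverage at least its nominal level. Suppose also that the squares of all but the $s$ largest active effects sum to $o(1)$, and that $sR^{9/5}=o(N)$. Then $N\E\{\tauC-\tau(k)\}^2=\VF+o(1)$ and $N\vC=V+o_P(1)$.
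\end{corollary}

The first claim follows from $V\geq\VF$, and the second from \eqref{eq:BR}. Every $s=o(N)$ is covered by a suitable $R$, and the single choice $R\asymp\log N$ covers all $s\leq N/\log^2N$. Sparsity affects only the length of the interval, so the aliasing assumption needs no pretest. The probability that some fraction repeats a cell or has $k\in G$ is at most $N/2^K+R/n$. When this tends to zero, such fractions can be redrawn without changing the limits in distribution or in probability. The estimator is then invariant to a shift of the outcomes.

\section{Bounds for all designs}

\subsection{Assumptions}

Fix $V_0,B_0>0$ and $M\geq V_0^{1/2}+B_0^{1/2}$. Let $\cP(s)$ be the set of populations that satisfy Assumption \ref{ass:moment}, $V\leq V_0$ and $B\leq B_0$, and have at most $s$ active effects. The minimax risk of a design is
\[
\cR(\cD,s)=\inf_{\widehat\tau}\ \sup_{\cP(s)}\ N\E\{\widehat\tau-\tau(k)\}^2.
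\]
The infimum is over all functions of the assignment, the observed outcomes and any auxiliary randomization. We call $1/\cR(\cD,s)$ the precision of $\cD$. For a family $\cW$ of words, $\cR_\cW(\cD,s)$ is the risk when the words of the active effects are known to lie in $\cW\cup\{\emptyset\}$.

\begin{assumption}\label{ass:regime}
As $N\to\infty$, $s\to\infty$ and $s/2^K\to0$.
\end{assumption}

\subsection{The sparsity threshold}

\begin{theorem}\label{thm:threshold}
Let Assumption \ref{ass:regime} hold with $s/N\to\epsilon\in[0,\infty]$. For a constant $C$ that depends only on $M$,
\[
V_0+\left(\frac1{B_0}+\frac1{\epsilon V_0}\right)^{-1}-o(1)\ \leq\ \inf_{\cD}\cR(\cD,s)\ \leq\ V_0+\min(B_0,\,C\epsilon^{1/20})+o(1).
\]
In particular, the best risk tends to $V_0$ if and only if $\epsilon=0$, and it tends to $V_0+B_0$ if $\epsilon=\infty$.
\end{theorem}

The proof is in \S\ref{s:threshold}. The range $s=o(N)$ in Corollary \ref{cor:interval} therefore cannot be enlarged, and the constant $V_0$ cannot be lowered.

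\subsection{Necessity of regular fractions}

\begin{definition}[Regular share]
For an assignment $Z$ and a positive integer $L$, let $\rho_L(Z)$ be the largest proportion of units whose cells lie in a union of $L$ regular fractions, each with at most $N$ cells. The regular share of a design is $\rho_L(\cD)=\E\{\rho_L(Z)\}$.
\end{definition}

The fractions in this definition need not be run completely or evenly.

\begin{theorem}\label{thm:regular}
There is a constant $C_0>0$, depending only on $B_0/V_0$, with the following property. Let Assumption \ref{ass:regime} hold with $s\leq N$, and let $Le^{-C_0N/s}\to\infty$.

(i) For every sequence of designs,
\begin{equation}\label{eq:main}
\frac1{\cR(\cD,s)}\leq\frac{\rho_L(\cD)}{V_0}+\frac{1-\rho_L(\cD)}{V_0+B_0}+o(1).
\end{equation}

(ii) Suppose also that $s/N\to0$ and $L^4(N^{-1}+N2^{-K})\to0$. For every $\rho\in[0,1]$, some sequence of designs has $\rho_L(\cD)\to\rho$ and attains equality in \eqref{eq:main}.
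\end{theorem}

The proof is in \S\ref{s:regular}. Part (i) allows any number of factors, any replication and any randomization. When $s\sim\epsilon N$ for a fixed $\epsilon>0$, however small, $L$ may grow arbitrarily slowly. A design with risk at most $(1+\delta)V_0$ must then satisfy
\[
1-\rho_L(\cD)\leq\delta(1+V_0/B_0)+o(1).
\]
Thus, a design that comes close to the full design's precision places almost all its units in a few regular fractions. At the other extreme, if $\rho_L(\cD)\to0$, no method of screening, shrinkage or regression improves the worst-case risk $V_0+B_0$ of \eqref{eq:linear}. Part (ii) shows that the linear interpolation between these two cases is exact.

The proof has two steps. The first shows that sparsity helps only at cells that belong to many quadruples of run cells with $z_1z_2=z_3z_4$. The second shows, by additive combinatorics, that such cells gather in regular fractions.

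\subsection{Independent and Plackett--Burman designs}

The populations behind Theorem \ref{thm:regular}(i) have interactions of high order. The first step of its proof also applies to any family $\cW$ of candidate words. Let $\sg_w=\{g_w(Z_i)\}_{i=1}^N$ and $J_w=N^{-1}\sum_ig_w(Z_i)$, so that $J_{ww'}$ is the aliasing coefficient of $w$ and $w'$. Define
\[
\Gamma_\cW=\frac{B_0}{V_0|\cW|}\sum_{w\in\cW}\sg_w\sg_w^\top,\qquad
\Delta_\cW=\max_Z\ \max_{w\in\cW}\ \frac{N}{|\cW|}\sum_{w'\in\cW}|J_{ww'}|^3,
\]
where $Z$ ranges over the support of the design.

For a prime $K\equiv3\pmod4$, Paley's Plackett--Burman design has $N=K+1$ runs. Run $x\in\{1,\ldots,K\}$ has $z_x=1$ and, for $l\neq x$, has $z_l$ equal to the Legendre symbol of $x-l$ modulo $K$. The last run has every factor at $-1$. Units, factors and levels may be relabeled at random.

\begin{proposition}\label{prop:weak}
Let Assumption \ref{ass:regime} hold with $s\leq N$.

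(i) If $2^K\geq N^2$ and $s/\max(N^{1/2},N/K)\to\infty$, then $\cR(\cD_{\rm I},s)\to V_0+B_0$.

(ii) If $k\notin\cW$ and $\Delta_\cW\,e^{C_0N/s}\to0$, then
\[
V_0/\cR_\cW(\cD,s)\leq N^{-1}\E\{\sg_k^\top(\Id+\Gamma_\cW)^{-1}\sg_k\}+o(1).
\]

(iii) Let $\cD$ be Paley's design, $k$ a main effect, and $\cW$ the two-factor interactions. If $s\log N/N\to\infty$, then $\liminf\cR_\cW(\cD,s)\geq V_0+B_0$.
\end{proposition}

The proof is in \S\ref{s:weak}. By part (i), with $K\geq N^{1/2}$ factors, independent randomization gains nothing once $s\gg N^{1/2}$, while random fractions keep the full design's precision up to $s=o(N)$. The bound in part (ii) is the information available when all effects in $\cW$ are active, independent and normal. Hence thinly spread aliasing cannot exploit sparsity of order $N$ in any family of words. In part (iii), with $N/\log N\ll s\ll N$, random fractions with the same units and factors have risk $V_0+o(1)$, although each of them is supersaturated.

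\section{Discussion}

Random regular fractions and independent randomization give the linear estimator the same variance, but their minimax risks differ. Complete aliasing concentrates the aliasing error on rare events, which a comparison across fractions reveals. Weak aliasing turns the same error into nearly normal noise, which no estimator can remove. This conclusion concerns the estimation of a given effect when many effects may be active. It does not conflict with the use of nonregular designs to identify a handful of interactions.

The results are first-order statements. We have not optimized the exponents in Theorem \ref{thm:inference}, and we have not studied small samples by simulation. Any fixed multiple of $T$ gives the same limits in Corollary \ref{cor:interval}, and in practice the multiple should reflect the scale of the outcomes. The lower bounds do not cover sequential designs or covariates. Theorem \ref{thm:regular} is informative only when $s$ is at least of order $N/\log N$, and describing the efficient designs for smaller $s$ remains open.

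\begin{thebibliography}{99}\small
\bibitem[Box and Hunter(1961)]{box1961} Box, G. E. P. and Hunter, J. S. (1961). The $2^{k-p}$ fractional factorial designs, Part I. \emph{Technometrics} 3, 311--351.
\bibitem[Box and Meyer(1986)]{box1986} Box, G. E. P. and Meyer, R. D. (1986). An analysis for unreplicated fractional factorials. \emph{Technometrics} 28, 11--18.
\bibitem[Burkholder(1973)]{burkholder1973} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 19--42.
\bibitem[Chang and Li(2026)]{chang2026} Chang, S. and Li, Z. (2026). Causal inference of Plackett--Burman designs in applications. arXiv:2606.06961.
\bibitem[Charikar et~al.(2004)]{charikar2004} Charikar, M., Chen, K. and Farach-Colton, M. (2004). Finding frequent items in data streams. \emph{Theoret. Comput. Sci.} 312, 3--15.
\bibitem[Chen(2026)]{chen2026} Chen, X. (2026). The precision of fractional factorial designs under randomization. arXiv:2611.01949.
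\bibitem[Dasgupta et~al.(2015)]{dasgupta2015} Dasgupta, T., Pillai, N. S. and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. \emph{J. R. Stat. Soc. B} 77, 727--753.
\bibitem[Dempster(1960)]{dempster1960} Dempster, A. P. (1960). Random allocation designs I: On general classes of estimation methods. \emph{Ann. Math. Statist.} 31, 885--905.
\bibitem[Deng and Tang(1999)]{deng1999} Deng, L.-Y. and Tang, B. (1999). Generalized resolution and minimum aberration criteria for Plackett--Burman and other nonregular factorial designs. \emph{Statist. Sinica} 9, 1071--1082.
\bibitem[Ehrenfeld and Zacks(1961)]{ehrenfeld1961} Ehrenfeld, S. and Zacks, S. (1961). Randomization and factorial experiments. \emph{Ann. Math. Statist.} 32, 270--297.
\bibitem[Gill and Levit(1995)]{gill1995} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
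\bibitem[Gopalan et~al.(2011)]{gopalan2011} Gopalan, P., O'Donnell, R., Servedio, R. A., Shpilka, A. and Wimmer, K. (2011). Testing Fourier dimensionality and sparsity. \emph{SIAM J. Comput.} 40, 1075--1100.
\bibitem[Gowers et~al.(2025)]{gowers2025} Gowers, W. T., Green, B., Manners, F. and Tao, T. (2025). On a conjecture of Marton. \emph{Ann. of Math.} 201, 515--549.
\bibitem[Guo et~al.(2005)]{guo2005} Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 1261--1282.
\bibitem[Hainmueller et~al.(2014)]{hainmueller2014} Hainmueller, J., Hopkins, D. J. and Yamamoto, T. (2014). Causal inference in conjoint analysis. \emph{Political Analysis} 22, 1--30.
\bibitem[Hamada and Wu(1992)]{hamada1992} Hamada, M. and Wu, C. F. J. (1992). Analysis of designed experiments with complex aliasing. \emph{J. Quality Technology} 24, 130--137.
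\bibitem[Lidl and Niederreiter(1997)]{lidl1997} Lidl, R. and Niederreiter, H. (1997). \emph{Finite Fields}, 2nd ed. Cambridge University Press.
\bibitem[Nourdin et~al.(2014)]{nourdin2014} Nourdin, I., Peccati, G. and Swan, Y. (2014). Entropy and the fourth moment phenomenon. \emph{J. Funct. Anal.} 266, 3170--3207.
\bibitem[Pan(2025)]{pan2025} Pan, Z. (2025). Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138.
\bibitem[Pan and Owen(2023)]{pan2023} Pan, Z. and Owen, A. B. (2023). Super-polynomial accuracy of one dimensional randomized nets using the median of means. \emph{Math. Comp.} 92, 805--837.
\bibitem[Pan and Owen(2024)]{pan2024} Pan, Z. and Owen, A. B. (2024). Skewness of a randomized quasi-Monte Carlo estimate. arXiv:2405.06136.
\bibitem[Pashley and Bind(2023)]{pashley2023} Pashley, N. E. and Bind, M.-A. C. (2023). Causal inference for multiple treatments using fractional factorial designs. \emph{Canad. J. Statist.} 51, 444--468.
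\bibitem[Plackett and Burman(1946)]{plackett1946} Plackett, R. L. and Burman, J. P. (1946). The design of optimum multifactorial experiments. \emph{Biometrika} 33, 305--325.
\bibitem[Shi et~al.(2025)]{shi2025} Shi, L., Wang, J. and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. \emph{Ann. Statist.} 53.
\bibitem[Shyamal et~al.(2025)]{shyamal2025} Shyamal, D., Zhang, J. and Uhler, C. (2025). Probabilistic factorial experimental design for combinatorial interventions. arXiv:2506.03363.
\bibitem[Tao and Vu(2006)]{tao2006} Tao, T. and Vu, V. (2006). \emph{Additive Combinatorics}. Cambridge University Press.
\bibitem[Wager et~al.(2016)]{wager2016} Wager, S., Du, W., Taylor, J. and Tibshirani, R. J. (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proc. Natl. Acad. Sci.} 113, 12673--12678.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
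\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, or of a function on $\cZ$ under the uniform distribution. In \S\ref{s:alias} and \S\ref{s:inference}, Assumption \ref{ass:moment} holds, and $C$ denotes constants that depend only on $M$. In particular, $B\leq C$ and $V\leq C$.

\section{The aliasing error of a random fraction}\label{s:alias}

\subsection{Proof of Lemma \ref{lem:fraction}}

Given $\mathsf A$, the vector $\mathsf Ax+\mathsf b$ is uniform, and $\mathsf A(x+x')$ is uniform for $x\neq x'$. This gives (i). Averaging $g_w\{z(x)\}=\chi(w)(-1)^{x^\top\mathsf A^\top\mathsf e(w)}$ over $x$ gives (ii). For (iii), $\mathsf A^\top$ maps $d$ linearly independent vectors to independent uniform vectors in $\F^m$, and the signs are characters of the uniform vector $\mathsf b$, which is independent of $\mathsf A$.

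\subsection{Clipping the aliasing error}

For $w\neq\emptyset$, let $t_w=\tau(kw)$ and $\xi_w=\chi(w)1(w\in G)$. Sums over words in this subsection exclude $\emptyset$. Define
\begin{equation}\label{eq:s-A}
f=\sum_wt_wg_w,\qquad A=n^{-1/2}\sum_xf\{z(x)\}=n^{1/2}\sum_wt_w\xi_w,\qquad B_R=\E\{\psi(A)^2\}.
\end{equation}
Since $f=2g_kN^{-1}\sum_iY_i(\cdot)-\tau(k)$, we have $\|f\|_5\leq4M$. By Lemma \ref{lem:fraction}, $\E(A^2\mid G)=n\sum_{w\in G}t_w^2$ and $\E(A^2)=B$. Because $\psi$ is nondecreasing and $1$-Lipschitz,
\begin{equation}\label{eq:s-psi}
|\psi(a+u)-\psi(a)-u|\leq|u|\,1(|a|+|u|>T).
\end{equation}

\begin{lemma}\label{lem:s-alias}
We have $B_R\leq\sum_w\min(t_w^2,T^2/n)$ and $|\E\psi(A)|\leq CT^{-3/2}$.
\end{lemma}

\begin{proof}
By Jensen's inequality and the subadditivity of $\min(\cdot,T^2)$,
\[
\E\{\psi(A)^2\mid G\}\leq\min\Big(n\sum_{w\in G}t_w^2,\,T^2\Big)\leq\sum_{w\in G}\min(nt_w^2,T^2).
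\]
Taking expectations proves the first claim.

For the second, let $\lambda=T^{3/4}\geq1$ and $\Lambda=\{w:n^{1/2}|t_w|>\lambda\}$. Split $A=A'+A''$ and $f=f'+f''$ into the terms with $w\in\Lambda$ and the rest, and let $H=|\Lambda\cap G|$. Two distinct nonempty words have linearly independent indicator vectors, so
\[
\E H=|\Lambda|/n\leq B\lambda^{-2},\qquad \E\{H(H-1)\}\leq B^2\lambda^{-4}.
\]
Apply \eqref{eq:s-psi} with $a=A'$ and $u=A''$. Since $\E A''=0$, and $A'=0$ when $H=0$,
\begin{equation}\label{eq:s-three}
|\E\psi(A)|\leq|\E\psi(A')|+\E\{|A''|1(H\geq1)\}+T^{-3}\E\{(A'')^4\}.
\end{equation}

For the first term, each $\xi_w$ is symmetric, so $\sum_{w\in\Lambda}\psi(n^{1/2}t_w\xi_w)$ has mean zero. This sum equals $\psi(A')$ when $H\leq1$, and otherwise differs from it by at most $T(H+1)\leq2TH(H-1)$. The first term is thus at most $2B^2T\lambda^{-4}$.

For the second term, Lemma \ref{lem:fraction}(iii) gives
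\[
\E\{(A'')^2H\}=n\sum_{w\notin\Lambda}\sum_{w'\in\Lambda}t_w^2\,n^{-2}\leq B\,\E H.
\]
By the Cauchy--Schwarz inequality, the second term is at most $B^{1/2}\E H\leq B^{3/2}\lambda^{-2}$.

For the third term, only quadruples of words with product $\emptyset$ contribute to the fourth moment. Such a quadruple consists of four equal words, of two different pairs, or of four distinct words. The spans have dimensions $1$, $2$ and $3$, respectively. The first two types contribute nonnegative terms to $\|f''\|_4^4$. Therefore,
\[
\E\{(A'')^4\}\leq n\sum_{w\notin\Lambda}t_w^4+3B^2+n^{-1}\|f''\|_4^4.
\]
The first summand is at most $B\lambda^2$. Also, $\|f'\|_4^4\leq\|f'\|_\infty^2\|f'\|_2^2\leq|\Lambda|B^2\leq nB^3$, so $\|f''\|_4^4\leq8(\|f\|_4^4+\|f'\|_4^4)\leq Cn$. Hence $\E\{(A'')^4\}\leq C\lambda^2$, and the right-hand side of \eqref{eq:s-three} is at most $C(T\lambda^{-4}+\lambda^{-2}+\lambda^2T^{-3})\leq CT^{-3/2}$.
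\end{proof}

When $N=Rn$, we have $T^2/n=R^{9/5}/N$, which gives \eqref{eq:BR}.

\section{Proof of Theorem \ref{thm:inference}}\label{s:inference}

\subsection{A linear approximation}

This subsection allows $Rn\leq N$. Write $2g_k(z)Y_i(z)=\tau(k)+f(z)+d_i(z)$, where
\[
d_i=c_i+e_i,\qquad c_i=\tau_i(k)-\tau(k),\qquad e_i=\sum_{w\neq\emptyset}\{\tau_i(kw)-\tau(kw)\}g_w.
\]
Both $c_i$ and $e_i(z)$ sum to zero over units, each $e_i$ has mean zero over cells, and $\sum_i\|e_i\|_2^2=(N-1)\VF$. Then
\[
n^{1/2}\{\widehat\delta_r-\tau(k)\}=A_r+U_r,\qquad A_r=n^{-1/2}\sum_{i\in\cU_r}f(Z_i),\qquad U_r=n^{-1/2}\sum_{i\in\cU_r}d_i(Z_i).
\]
The $A_r$ depend only on the fractions, and are independent copies of $A$ in \eqref{eq:s-A}. Define $D_r$ by
\[
n^{1/2}\{\widetilde\delta_r-\tau(k)\}=\psi(A_r)+U_r+D_r.
\]

\begin{lemma}\label{lem:s-linear}
For $R\geq12$, we have $\|U_r\|_5\leq C$, $\|D_r\|_2\leq CT^{-1/2}$, and
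\begin{equation}\label{eq:s-linear}
\Big\|(Rn)^{1/2}\{\tauC-\tau(k)\}-R^{-1/2}\sum_{r=1}^R\{\psi(A_r)-\E\psi(A)+U_r\}\Big\|_2\leq CR^{-1/10}.
\end{equation}
\end{lemma}

\begin{proof}
Let $z^1,\ldots,z^n$ be the cells of the runs of fraction $r$, and $\pi_1,\ldots,\pi_n$ their units. Let $\mathcal F_j$ be generated by all these cells and by $\pi_1,\ldots,\pi_j$. For $l>j$,
\[
\E\{d_{\pi_l}(z^l)\mid\mathcal F_j\}=-(N-j)^{-1}\sum_{j'\leq j}d_{\pi_{j'}}(z^l).
\]
So the martingale $\E(n^{1/2}U_r\mid\mathcal F_j)$ starts at zero and has increments $\eta_j-\E(\eta_j\mid\mathcal F_{j-1})$, where
\[
\eta_j=d_{\pi_j}(z^j)-(N-j)^{-1}\sum_{l>j}d_{\pi_j}(z^l).
\]
Each pair $(\pi_j,z^l)$ is uniform, so $\|\eta_j\|_5\leq C$. The inequality of \citet{burkholder1973} bounds the squared $L^5$ norm of a martingale by a constant times the sum of the squared $L^5$ norms of its increments. Hence $\|U_r\|_5\leq C$.

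Next, let $\mu=n^{1/2}\{\widehat\delta_{\rm med}-\tau(k)\}$, and let $A^\circ$ be the $j$th largest $|A_r|$, with $j=\lceil R/4\rceil\geq3$. Fewer than $R/4$ indices have $|A_r|>A^\circ$, and fewer than $R/4$ have $|U_r|>4R^{-1}\sum_{r'}|U_{r'}|$. Thus, $|\mu|\leq A^\circ+4R^{-1}\sum_r|U_r|$. Moreover,
\[
\bbP(A^\circ>t)\leq\binom Rj(B/t^2)^j\leq(4eB/t^2)^j.
\]
Since $j\geq3$, this gives $\|A^\circ\|_5\leq C$. Therefore, $W_r=U_r-\mu$ satisfies $\|W_r\|_5\leq C$.

By Definition \ref{def:est}, $D_r=\psi(A_r+W_r)-\psi(A_r)-W_r$. By \eqref{eq:s-psi},
\[
|D_r|\leq|W_r|1(|A_r|>T/2)+(2/T)^{3/2}|W_r|^{5/2}.
\]
As $\bbP(|A_r|>T/2)\leq4B/T^2$, H\"older's inequality gives $\|D_r\|_2\leq CT^{-1/2}$. The number $H_0$ of indices with $|A_r|>T/2$ is binomial, and $R/T^2\geq1$, so $\E(H_0^3)\leq C(R/T^2)^3$. By H\"older's inequality again,
\[
\Big\|\sum_r|W_r|1(|A_r|>T/2)\Big\|_2\leq\Big\|\Big(\sum_rW_r^4\Big)^{1/4}H_0^{3/4}\Big\|_2\leq\Big(\E\sum_rW_r^4\Big)^{1/4}\{\E(H_0^3)\}^{1/4}\leq CRT^{-3/2}.
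\]
Hence $\|\sum_rD_r\|_2\leq CRT^{-3/2}$. The difference in \eqref{eq:s-linear} equals $R^{-1/2}\sum_rD_r+R^{1/2}\E\psi(A)$. By Lemma \ref{lem:s-alias}, its norm is at most $CR^{1/2}T^{-3/2}=CR^{-1/10}$.
\end{proof}

\subsection{Proof of parts (i)--(iii)}

Now $N=Rn$. Write $U_r=Q_r+U_r'$ with $Q_r=n^{-1/2}\sum_{i\in\cU_r}c_i$. Since $\sum_rQ_r=0$, the sum in \eqref{eq:s-linear} is $\sum_r\zeta_r$, where $\zeta_r=\psi(A_r)-\E\psi(A)+U_r'$. Given the partition $\cU=(\cU_1,\ldots,\cU_R)$, the $\zeta_r$ are independent with mean zero. By Lemma \ref{lem:fraction}(i),
\[
\frac1R\sum_r\E\{(U_r')^2\mid\cU\}=\frac1N\sum_i\|e_i\|_2^2=(1-N^{-1})\VF.
\]
Let $\gamma_r=\E\{\psi(A_r)U_r'\mid\cU\}$ and $\overline e_r=n^{-1}\sum_{i\in\cU_r}e_i$. Given $\cU$ and the fractions, $U_r'$ has mean $n^{-1/2}\sum_l\overline e_r(z^l)$, whose second moment given $\cU$ is $\|\overline e_r\|_2^2$. Thus, $|\gamma_r|\leq B^{1/2}\|\overline e_r\|_2$. Since $\cU_r$ is a simple random sample, $\E\|\overline e_r\|_2^2\leq\VF/n$, and so $\E|\gamma_r|\leq Cn^{-1/2}$. The conditional variance $\sigma_\cU^2$ of $R^{-1/2}\sum_r\zeta_r$ therefore satisfies
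\begin{equation}\label{eq:s-condvar}
\E|\sigma_\cU^2-\VF-B_R|\leq C(n^{-1/2}+T^{-3}).
\end{equation}
Together with \eqref{eq:s-linear}, this proves (i).

For (iii), $R^{-3/2}\sum_r\E|\zeta_r|^3\leq CTR^{-1/2}\to0$. By \eqref{eq:s-condvar} and the Berry--Esseen theorem applied given $\cU$, the conditional distribution function of $R^{-1/2}\sum_r\zeta_r/\sigma_\cU$ tends in probability to the standard normal one. Bounded convergence, \eqref{eq:s-linear} and Slutsky's theorem give (iii).

For (ii), we have
\[
N\vC=\frac1R\sum_r\{\psi(A_r)+U_r+D_r\}^2-n\{\tauC-\tau(k)\}^2.
\]
By (i), the last term has mean at most $C/R$. By Lemma \ref{lem:s-linear}, deleting the $D_r$ changes the first term by at most $CT^{-1/2}$ in $L^1$. Given $\cU$, the average $R^{-1}\sum_r\{\psi(A_r)+U_r\}^2$ has independent terms, so its expected conditional variance is at most $CT^2/R=CR^{-1/5}$. Its conditional mean is
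\[
B_R+(1-N^{-1})\VF+\frac1R\sum_r\{Q_r^2+2\gamma_r+2Q_r\E\psi(A)\}.
\]
The last two terms in braces are at most $C(n^{-1/2}+T^{-3/2})$ in $L^1$.

It remains to treat $R^{-1}\sum_rQ_r^2=N^{-1}\sum_{i,j}c_ic_jI_{ij}$, where $I_{ij}$ indicates that $i$ and $j$ share a fraction. Its mean is $(1-R^{-1})S^2\{\tau(k)\}$. For $i\neq j$ and $i'\neq j'$, the covariance of $I_{ij}$ and $I_{i'j'}$ is at most $1/R$ in absolute value and depends only on the size of $\{i,j\}\cap\{i',j'\}$. Since $\sum_ic_i=0$, the sum of $c_ic_jc_{i'}c_{j'}$ over each of these three patterns is a fixed linear combination of $(\sum_ic_i^2)^2$ and $\sum_ic_i^4$, and is at most $CN^2$ in absolute value. Hence the variance of $R^{-1}\sum_rQ_r^2$ is at most $C/R$. This proves (ii).

\section{Information bounds}\label{s:information}

Let $y=F+\alpha$, where $\alpha$ is a standard normal vector independent of the random vector $F$. The density $p$ of $y$ is smooth, and $-\nabla\log p(y)=\E(\alpha\mid y)$. Its Fisher information matrix for location is therefore
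\begin{equation}\label{eq:s-fisher}
\cI=\E\{\E(\alpha\mid y)\E(\alpha\mid y)^\top\}=\Id-\E\{\mathrm{cov}(F\mid y)\}.
\end{equation}
Fisher information is convex in the density. In particular, adding an independent vector to $F$ does not increase $\cI$. From now on, $b_0=B_0/V_0$ and $\phi(x)=\sinh x-x$, so that $|\phi(x)|\leq|x|^3e^{|x|}$.

\subsection{Reduction to Fisher information}

We now let $f$ denote a random function $\sum_{j=1}^q\beta_j\varepsilon_jg_{w_j}$. Given $q$ and the $\beta_j$, the signs $\varepsilon_j$ and the words $w_j\in\cW$ are independent and uniform. Call $f$ \emph{admissible} if $\bbP(q<s)\to1$ and $\sum_j\beta_j^2\to b_0$ in probability. We use two building blocks.
\begin{itemize}
\item The \emph{normal prior} $(q,b)$ has a fixed $q$ and independent $\beta_j\sim\mathcal N(0,b/q)$.
\item The \emph{Poisson prior} $(\nu,b)$ has $q\sim\mathrm{Poisson}(\nu)$ and $\beta_j=(b/\nu)^{1/2}$.
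\end{itemize}
For a fixed assignment $Z$, let $I(Z)=\sg_k^\top\cI\sg_k\leq N$, with $\cI$ computed for $F=\{f(Z_i)\}_{i=1}^N$.

\begin{lemma}\label{lem:s-trees}
Let Assumption \ref{ass:regime} hold. Suppose that $\cW$ is the set of all words, or that $k\notin\cW$ and $|\cW|\to\infty$. For every admissible $f$ and every sequence of designs,
\[
V_0/\cR_\cW(\cD,s)\leq\E\{I(Z)\}/N+o(1).
\]
\end{lemma}

\begin{proof}
Fix $0<\sigma^2<V_0$ and $\ell>0$, and let $a=\ell N^{-1/2}$. Draw $\theta$ from the density $a^{-1}\cos^2\{\pi\theta/(2a)\}$ on $[-a,a]$, which has Fisher information $\pi^2/a^2$. With independent standard normal $\alpha_i$, define the population
\[
2Y_i(z)=\sigma\{\theta g_k(z)+f(z)+\alpha_i\}.
\]

We first check that this population lies in the class with probability tending to one. Condition on $q$ and the $\beta_j$. Then $\E\{f(z)^2\}=\sum_j\beta_j^2$, $\E\{f(z)^6\}\leq15(\sum_j\beta_j^2)^3$, and higher even moments are likewise bounded by normal ones. The pairs $\{\varepsilon_jg_{w_j}(z),\varepsilon_jg_{w_j}(z')\}$ are independent pairs of uniform signs with correlation $\varrho(z,z')=|\cW|^{-1}\sum_{w\in\cW}g_w(zz')$. Expanding in products of these signs gives
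\[
|\mathrm{cov}\{f(z)^p,f(z')^p\}|\leq|\varrho(z,z')|\,\mathrm{var}\{f(z)^p\},\qquad p=2,6.
\]
The mean square of $\varrho$ over $(z,z')$ is $1/|\cW|\to0$. Hence $\|f\|_2^2=b_0+o_P(1)$ and $\|f\|_6^6\leq15b_0^3+o_P(1)$. It follows that $V=\sigma^2+o_P(1)$ and $B\leq\sigma^2b_0+o_P(1)$. The $L^5$ norm of the outcomes is at most $15^{1/6}(V_0^{1/2}+B_0^{1/2})/2+o_P(1)$, and $15^{1/6}<2$. At most $q+1$ effects are active. With probability tending to one, no $w_j$ equals $k$. So, outside an event of probability $o(1)$, the population is in the class and $\tau(k)=\sigma\theta$.

Given any estimator, truncate it to $[-\sigma a,\sigma a]$. Then $N$ times its Bayes mean squared error for $\sigma\theta$ is at most its maximum risk plus $4\sigma^2\ell^2o(1)$. The assignment is independent of the population, so the data have Fisher information $\E\{I(Z)\}$ for $\theta$. The van Trees inequality \citep{gill1995} states that the Bayes mean squared error is at least the inverse of the sum of the informations of the data and the prior. Thus,
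\[
\cR_\cW(\cD,s)+o(1)\geq\frac{\sigma^2}{\E\{I(Z)\}/N+\pi^2/\ell^2}.
\]
Letting $\ell\to\infty$ and $\sigma^2\to V_0$ after $N\to\infty$ proves the lemma.
\end{proof}

\subsection{An inequality for Poisson sums}

\begin{lemma}\label{lem:s-poisson}
Let $X$ be a bounded random vector with the same law as $-X$, and let $X'$ be an independent copy. Let $F$ be the sum of a $\mathrm{Poisson}(\nu)$ number of independent copies of $X$. Put $\Gamma=\nu\E(XX^\top)$, $\Sigma=\Id+\Gamma$ and $\Omega=\nu^2\E\{X(X')^\top\phi(X^\top X')\}$. Then
\[
\cI\preceq\Sigma^{-1}+\Sigma^{-1}\Omega\Sigma^{-1}.
\]
\end{lemma}

\begin{proof}
Take $X$ independent of $(F,\alpha)$, and let $\mathcal E_x(\alpha)=\exp(x^\top\alpha-x^\top x/2)$. The Poisson probabilities satisfy $j\bbP(q=j)=\nu\bbP(q=j-1)$. This relation (the Mecke formula), followed by a shift of the normal vector, gives for every bounded function $h$
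\[
\E\{Fh(y)\}=\nu\E\{Xh(F+X+\alpha)\}=\nu\E\{X\mathcal E_X(\alpha)h(y)\}.
\]
Define $\Psi(\alpha)=\nu\E_X[X\{\mathcal E_X(\alpha)-1-X^\top\alpha\}]$. Since $\E X=0$, the display says that $\E(F\mid y)=\E\{\Gamma\alpha+\Psi(\alpha)\mid y\}$. Adding $\E(\alpha\mid y)$ to both sides gives
\[
\Sigma\,\E(\alpha\mid y)=y-\E\{\Psi(\alpha)\mid y\}.
\]
We have $\E\mathcal E_x(\alpha)=1$ and $\E\{\alpha\mathcal E_x(\alpha)\}=x$. So $\Psi(\alpha)$ has mean zero and is uncorrelated with $\alpha$ and with $F$. Hence $\E\{\Psi(\alpha)\mid y\}$ is uncorrelated with $y$. By \eqref{eq:s-fisher}, $\E(yy^\top)=\Sigma$ and Jensen's inequality,
\[
\Sigma\cI\Sigma\preceq\Sigma+\E\{\Psi(\alpha)\Psi(\alpha)^\top\}.
\]
Finally, $\E\{\mathcal E_x(\alpha)\mathcal E_{x'}(\alpha)\}=\exp(x^\top x')$, so the last matrix equals
\[
\nu^2\E[X(X')^\top\{\exp(X^\top X')-1-X^\top X'\}].
\]
By the symmetry of $X$, only the odd part of the function in braces contributes. That part is $\phi$.
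\end{proof}

\subsection{Bounds for one cell}

Here $\cW$ is the set of all words, and $\E_w$ averages over a uniform word. For weights $\omega_z\geq0$, consider the observation
\[
y^\omega=\{\omega_z^{1/2}f(z)+\alpha_z\}_{z:\,\omega_z>0}.
\]
Let $\cI(\omega)$ be its information matrix, and let $m_z(\omega)=\E[\mathrm{var}\{f(z)\mid y^\omega\}]$. For each word $w$, the law of $y^\omega$ is unchanged when every coordinate $z$ is multiplied by $g_w(z)$. Contrasts separate cells, so $\cI(\omega)$ is diagonal.

Let $N_z$ be the number of units that $Z$ places in cell $z$, and let $N_\bullet=(N_z)_z$. In the model of Lemma \ref{lem:s-trees}, the deviations from the cell means are independent of these means and carry no information on $\theta$. With \eqref{eq:s-fisher}, this gives
\begin{equation}\label{eq:s-cells}
I(Z)=\sum_{z:\,N_z>0}I_z,\qquad I_z=N_z\cI_{zz}(N_\bullet)=N_z-N_z^2m_z(N_\bullet).
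\end{equation}

\begin{lemma}\label{lem:s-cell}
(i) For the normal prior $(q,b)$, $I_z\leq N_z/(1+b_*N_z)$, where $b_*=(1/b+N/q)^{-1}$.

(ii) For the Poisson prior $(\nu,b)$, let $\widehat\omega(w)=\sum_z\omega_zg_w(z)$ and $\Theta_z=\E_w[g_w(z)\phi\{b\widehat\omega(w)/\nu\}]$. Then $\Theta_z\geq0$ and, when $\omega_z>0$,
\[
m_z(\omega)\geq\frac{b}{1+b\omega_z}-\frac{\nu b\,\Theta_z}{(1+b\omega_z)^2}.
\]
\end{lemma}

\begin{proof}
For (i), given the words, $y^{N_\bullet}$ is normal with covariance $\Id+\mathsf M$, where
\[
\mathsf M_{zz'}=(b/q)(N_zN_{z'})^{1/2}\sum_jg_{w_j}(zz').
\]
By convexity, $\cI(N_\bullet)\preceq\E\{(\Id+\mathsf M)^{-1}\}$. For $x\geq0$ and any $t$, we have $(1+x)^{-1}\leq1-2tx+t^2(x+x^2)$. Also, $\mathsf M_{zz}=bN_z$ and $\E\{(\mathsf M^2)_{zz}\}\leq b^2N_z^2+b^2N_zN/q$. Hence
\[
\cI_{zz}(N_\bullet)\leq1-2tbN_z+t^2bN_z(1+bN_z+bN/q).
\]
The choice $t=(1+bN_z+bN/q)^{-1}$ makes the right-hand side $1/(1+b_*N_z)$.

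For (ii), $\E_w\{g_w(z)\widehat\omega(w)^l\}$ is the $l$-fold convolution of $\omega$ at $z$, and $\phi$ has nonnegative Taylor coefficients. Thus, $\Theta_z\geq0$. Apply Lemma \ref{lem:s-poisson} with $X_z=\varepsilon(b\omega_z/\nu)^{1/2}g_w(z)$. Then $\Gamma$ is diagonal with entries $b\omega_z$, and $\Omega_{zz}=\nu b\omega_z\Theta_z$. The claim follows from $\omega_zm_z(\omega)=1-\cI_{zz}(\omega)$.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}}\label{s:threshold}

The normal prior $(s-1,b_0)$ is admissible. By Lemma \ref{lem:s-cell}(i), $I(Z)\leq N/(1+b_*)$ for every $Z$, and $b_*\to(1/b_0+1/\epsilon)^{-1}$. Lemma \ref{lem:s-trees} gives the lower bound.

The upper bound $V_0+B_0$ follows from \eqref{eq:linear}. For the other upper bound, we may assume that $\epsilon$ is small, by enlarging $C$. Under $\cD_{R,n}$, let $z^j$ and $\pi_j$ be the cell and the unit of run $j=1,\ldots,N$. The cells are uniform, pairwise independent, and independent of the units. So, for fixed weights $a_j$ with mean $\overline a$,
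\begin{equation}\label{eq:s-weights}
\E\Big\{\sum_ja_jd_{\pi_j}(z^j)\Big\}^2=(1-N^{-1})\VF\sum_ja_j^2+S^2\{\tau(k)\}\sum_j(a_j-\overline a)^2\leq V\sum_ja_j^2.
\end{equation}
Let $n$ be the largest power of two not exceeding $(Ns)^{1/2}$, and let $R=\lfloor N/n\rfloor$. Then $R\asymp(N/s)^{1/2}$ and $R\geq12$. On $\cP(s)$, Lemma \ref{lem:s-alias} gives $B_R\leq sT^2/n\leq C(s/N)^{1/10}$. By \eqref{eq:s-linear} and \eqref{eq:s-weights},
\[
(Rn)^{1/2}\|\tauC-\tau(k)\|_2\leq V_0^{1/2}+B_R^{1/2}+CR^{-1/10}\leq V_0^{1/2}+C(s/N)^{1/20}.
\]
Since $N/(Rn)\leq1+1/R$, the upper bound follows.

\section{Proof of Theorem \ref{thm:regular}}\label{s:regular}

\subsection{Removing the regular part}

For $S\subseteq\cZ$, the additive energy $\mathsf E(S)$ is the number of $(z_1,z_2,z_3,z_4)\in S^4$ with $z_1z_2=z_3z_4$. Write $SS=\{zz':z,z'\in S\}$. We use two known theorems.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers} \citep[\S2.5]{tao2006}. There is an absolute constant $C_1$ such that, if $S$ is nonempty and $\mathsf E(S)\geq\eta|S|^3$, then some $S'\subseteq S$ has $|S'|\geq\eta^{C_1}|S|/C_1$ and $|S'S'|\leq C_1\eta^{-C_1}|S'|$.
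\item \emph{Polynomial Freiman--Ruzsa} \citep{gowers2025}. If $S'\subseteq\cZ$ is nonempty and $|S'S'|\leq D|S'|$, then $S'$ is covered by at most $2D^{12}$ cosets of a subgroup with at most $|S'|$ elements.
\end{itemize}

\begin{lemma}\label{lem:s-energy}
There are absolute constants $C$ and $c\in(0,1]$ with the following property. From any set of at most $N$ cells, one can remove the cells of at most $L$ regular fractions, each with at most $N$ cells, so that the remainder $S_0$ satisfies $\mathsf E(S_0)\leq CL^{-c}N^3$.
\end{lemma}

\begin{proof}
As long as some regular fraction with at most $N$ cells contains more than $N/L$ of the remaining cells, remove those cells. This stops within $L$ steps. Suppose that $S_0$ is nonempty, and write $\mathsf E(S_0)=\eta N^3$. Then $\mathsf E(S_0)\geq\eta|S_0|^3$. Also, $|S_0|\geq\eta^{1/3}N$, because $\mathsf E(S_0)\leq|S_0|^3$. The two theorems give a coset with at most $N$ elements that contains at least $\eta^{C_2}N/C_2$ cells of $S_0$, for an absolute constant $C_2\geq1$. By the stopping rule, $\eta^{C_2}\leq C_2/L$.
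\end{proof}

\subsection{Proof of part (i)}

Set $C_0=4(8b_0+1)/c$, with $c$ from Lemma \ref{lem:s-energy}. Fix $0<\delta<\min(1,b_0)$, and put
\[
b=b_0-\delta,\qquad \nu=s/4,\qquad \kappa=bN/\nu,\qquad u=\delta^{-1}(\delta^{-1}+4N/s)\geq4/\delta.
\]
Let $f=f_1+f_2$, where $f_1$ follows the Poisson prior $(\nu,b)$ and, independently, $f_2$ follows the normal prior $(\lceil s/4\rceil,\delta)$. Then $f$ is admissible. Each $I_z$ in \eqref{eq:s-cells} is at most its value under $f_1$ alone, and at most its value under $f_2$ alone.

Fix an assignment $Z$, and apply Lemma \ref{lem:s-energy} to the cells it runs. These cells fall into three classes.
\begin{itemize}
\item The removed cells hold at most $\rho_L(Z)N$ units, and satisfy $I_z\leq N_z$.
\item The cells of $S_0$ with $N_z>u$ satisfy $I_z\leq\delta N_z$, by Lemma \ref{lem:s-cell}(i) for $f_2$.
\item The other cells form a set $S\subseteq S_0$, with $1\leq N_z\leq u$ and $\mathsf E(S)\leq CL^{-c}N^3$.
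\end{itemize}
We show that, uniformly in $Z$,
\begin{equation}\label{eq:s-goal}
\sum_{z\in S}I_z\leq\frac1{1+b}\sum_{z\in S}N_z+\frac{(1+b^{1/2})N}{u}+o(N).
\end{equation}
From here on, $y^\omega$ and $m_z$ refer to $f_1$ alone, so that $I_z\leq N_z-N_z^2m_z(N_\bullet)$.

\medskip\noindent\emph{Step 1: heavily replicated cells do not help to predict the cells of $S$.}
Split $y^{N_\bullet}$ into $y^{\rm lo}$, on the cells with $N_z\leq u^6$, and $y^{\rm hi}$, on the others. With fresh standard normal noise, let $y'_t=\{t^{1/2}N_zf_1(z)+\alpha'_z\}_{z\in S}$. Write $\MI$ for mutual information. For any $D$ such that $(f_1,D)$ is independent of the fresh noise, the identity of \citet{guo2005}, applied given $D$, states that
\[
\MI(f_1;y'_t\mid D)=\frac12\int_0^t\sum_{z\in S}N_z^2\,\E[\mathrm{var}\{f_1(z)\mid y'_{t'},D\}]\,dt'.
\]
The integrand is nonincreasing in $t'$. Take $t=u^{-2}$. Observing $(y^{\rm lo},y'_t)$ is equivalent to observing $y^\omega$ with
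\[
\omega_z=N_z1(N_z\leq u^6)+u^{-2}N_z^2\,1(z\in S).
\]
The chain rule and the conditional independence of $y^{\rm lo}$ and $y^{\rm hi}$ given $f_1$ yield the middle inequality in
\begin{align*}
\frac t2\sum_{z\in S}N_z^2m_z(N_\bullet)&\geq\MI(f_1;y'_t\mid y^{\rm lo},y^{\rm hi})\geq\MI(f_1;y'_t\mid y^{\rm lo})-\MI(f_1;y^{\rm hi})\\
&\geq\frac t2\sum_{z\in S}N_z^2m_z(\omega)-\MI(f_1;y^{\rm hi}).
\end{align*}
The normal law maximizes entropy for a given variance, and $\log(1+x)\leq x^{1/2}$. Therefore,
\[
2\,\MI(f_1;y^{\rm hi})\leq\sum_{z:\,N_z>u^6}\log(1+bN_z)\leq b^{1/2}Nu^{-3},
\]
and so
\begin{equation}\label{eq:s-step1}
\sum_{z\in S}N_z^2m_z(N_\bullet)\geq\sum_{z\in S}N_z^2m_z(\omega)-b^{1/2}N/u.
\end{equation}

\noindent\emph{Step 2: small energy leaves only the linear prediction.}
For $z\in S$, we have $1\leq N_z\leq u$ and $\omega_z\leq N_z(1+1/u)$. Lemma \ref{lem:s-cell}(ii) gives
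\begin{equation}\label{eq:s-step2}
N_z^2m_z(\omega)\geq\frac{bN_z}{1+b+b/u}-u^2\nu b\,\Theta_z\geq N_z\Big(\frac b{1+b}-\frac1u\Big)-u^2\nu b\,\Theta_z.
\end{equation}
The weights $\omega_z$ are at most $u^6$, are supported on at most $N$ cells, and sum to at most $2N$. Hence $|\widehat\omega|\leq2N$ and
\[
\E_w(\widehat\omega^4)=\sum_{z_1z_2=z_3z_4}\omega_{z_1}\omega_{z_2}\omega_{z_3}\omega_{z_4}\leq u^{24}N^3.
\]
In the same way, $\widehat1_S(w)=\sum_{z\in S}g_w(z)$ satisfies $\E_w(\widehat1_S^{\,4})=\mathsf E(S)$. By H\"older's inequality,
\begin{align*}
\sum_{z\in S}\Theta_z=\E_w\{\widehat1_S\,\phi(b\widehat\omega/\nu)\}
&\leq e^{2\kappa}(b/\nu)^3\,\mathsf E(S)^{1/4}(u^{24}N^3)^{3/4}\leq Ce^{2\kappa}\kappa^3u^{18}L^{-c/4}.
\end{align*}
Now $\nu\leq N$ and $2\kappa\leq8b_0N/s$, and both $\kappa$ and $u$ are $O(N/s)$ for fixed $\delta$. Thus,
\[
u^2\nu b\sum_{z\in S}\Theta_z=O\{Ne^{(8b_0+1)N/s}L^{-c/4}\}=o(N),
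\]
by the choice of $C_0$. With \eqref{eq:s-step1} and \eqref{eq:s-step2}, this proves \eqref{eq:s-goal}.

\medskip
Adding the three classes gives, uniformly in $Z$,
\[
\frac{I(Z)}N\leq\rho_L(Z)+\frac{1-\rho_L(Z)}{1+b_0-\delta}+(2+b_0^{1/2})\delta+o(1).
\]
Take expectations, apply Lemma \ref{lem:s-trees}, and let $\delta\to0$ after $N\to\infty$. Dividing by $V_0$ gives \eqref{eq:main}.

\subsection{Proof of part (ii)}

For $\rho=0$, use $\cD_{\rm I}$ and set $R=0$. For $\rho>0$, use $\cD_{R,n}$ with $n$ as in \S\ref{s:threshold} and $R=\lfloor\rho N/n\rfloor\to\infty$. Let $N_1=Rn$ and $N_2=N-N_1$. Then $N_1/N\to\rho$, and $R\leq2(N/s)^{1/2}\leq L$ for large $N$. So $\rho_L(\cD)\geq N_1/N$.

For the reverse inequality, let $Q$ count the quadruples among the $N_2$ independent runs whose cells satisfy $z_1z_2=z_3z_4$. Then $\E Q\leq3N^2+N^42^{-K}$. If a regular fraction with at most $N$ cells contains $h$ of these runs, their $h^2$ pairwise products take at most $N$ values. By the Cauchy--Schwarz inequality, $Q\geq h^4/N$. Hence
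\[
\rho_L(\cD)\leq N_1/N+L(3N^{-1}+N2^{-K})^{1/4}\to\rho.
\]

It remains to bound the risk. For $\rho=0$, use \eqref{eq:linear}. For $\rho>0$, let $P=N_1/V_0+N_2/(V_0+B_0)$, and take
\[
\widehat\tau=\frac1P\left\{\frac{N_1}{V_0}\tauC+\frac{2}{V_0+B_0}\sum_{i\notin\cU_1\cup\cdots\cup\cU_R}g_k(Z_i)Y_i\right\}.
\]
Number the runs so that the independent ones come last. Put $a_j=1/(PV_0)$ for $j\leq N_1$, and $a_j=1/\{P(V_0+B_0)\}$ otherwise. Uniformly on $\cP(s)$, $B_R\leq sT^2/n\to0$. By \eqref{eq:s-linear}, with $f$ as in \eqref{eq:s-A},
\[
\widehat\tau-\tau(k)=\sum_{j=1}^Na_jd_{\pi_j}(z^j)+\sum_{j>N_1}a_jf(z^j)
\]
up to a term whose $L^2$ norm is uniformly $o(N^{-1/2})$. The first sum has mean zero given the cells of the runs, so the two sums are uncorrelated. By \eqref{eq:s-weights}, their total second moment is at most
\[
V_0\sum_ja_j^2+B_0\sum_{j>N_1}a_j^2=1/P.
\]
Thus, $\cR(\cD,s)\leq N/P+o(1)$. Together with part (i), this gives equality in \eqref{eq:main}.

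\section{Proof of Proposition \ref{prop:weak}}\label{s:weak}

Throughout, use the Poisson prior $(\nu,b_0)$ with $\nu=s/2$, which is admissible, and let $\kappa=b_0N/\nu$.

For (i), let $\cW$ be the set of all words. By \eqref{eq:s-cells} and Lemma \ref{lem:s-cell}(ii) with $\omega=N_\bullet$, we have $I_z\leq N_z/(1+b_0)+\nu N_z\Theta_z$. Summing over cells,
\[
I(Z)/N\leq(1+b_0)^{-1}+\nu\,\E_w\{J_w\phi(\kappa J_w)\}.
\]
Under $\cD_{\rm I}$, $J_w$ is a mean of $N$ independent signs for $w\neq\emptyset$. Its even moments are at most those of $\mathcal N(0,1/N)$, so $\E\{J_w\phi(\kappa J_w)\}\leq(\kappa/N)\{e^{\kappa^2/(2N)}-1\}$. Including the empty word,
\[
\E\{I(Z)\}/N\leq(1+b_0)^{-1}+b_0\{e^{\kappa^2/(2N)}-1\}+\nu2^{-K}e^\kappa.
\]
The last two terms tend to zero, because $\kappa=o(N^{1/2})$, $\kappa=o(K)$ and $\nu\leq2^{K/2}$. Lemma \ref{lem:s-trees} and \eqref{eq:linear} give (i).

For (ii), the term $w'=w$ shows that $\Delta_\cW\geq N/|\cW|$, so $|\cW|\to\infty$. Apply Lemma \ref{lem:s-poisson} with $X=\varepsilon(b_0/\nu)^{1/2}\sg_w$ and $w$ uniform on $\cW$. Then $\Gamma=\Gamma_\cW$. With $a=\Sigma^{-1}\sg_k$, we get $I(Z)\leq\sg_k^\top\Sigma^{-1}\sg_k+a^\top\Omega a$ and $a^\top\Gamma a\leq N$. Using $|xx'|\leq\{x^2+(x')^2\}/2$,
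\[
a^\top\Omega a=\frac{\nu b_0}{|\cW|^2}\sum_{w,w'\in\cW}(a^\top\sg_w)(a^\top\sg_{w'})\phi(\kappa J_{ww'})\leq\nu\,(a^\top\Gamma a)\,\kappa^3e^\kappa\frac{\Delta_\cW}N\leq N\kappa^3e^\kappa\Delta_\cW.
\]
This is $o(N)$, since $\kappa=2b_0N/s$ and $C_0\geq2b_0+1$. Lemma \ref{lem:s-trees} gives (ii).

For (iii), relabeling changes neither $\Delta_\cW$ nor the calculation below, so consider the design as defined. Weil's bound \citep[Theorem 5.41]{lidl1997} states that, for $d\geq1$ distinct residues $l_1,\ldots,l_d$, the sum over $x$ of the Legendre symbol of $\prod_j(x-l_j)$ is at most $(d-1)K^{1/2}$ in absolute value. For distinct $w,w'\in\cW$, the word $ww'$ has two or four letters. Allowing for the runs $x\in ww'$ and the last run, $|J_{ww'}|\leq(3K^{1/2}+5)/N$. Since $|\cW|=K(K-1)/2$, we obtain $\Delta_\cW=O(N^{-1/2})$. As $N/s=o(\log N)$, part (ii) applies.

With a column of ones added, the design is a Hadamard matrix. So $\sg_k$ sums to zero, and the cells of distinct runs have inner product $-1$. The matrix $\Gamma_\cW$ therefore has diagonal entries $b_0$ and off-diagonal entries $b_0(1-K)/\{K(K-1)\}=-b_0/K$. Hence $\Gamma_\cW\sg_k=b_0(1+1/K)\sg_k$, and
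\[
N^{-1}\sg_k^\top(\Id+\Gamma_\cW)^{-1}\sg_k\leq(1+b_0)^{-1}.
\]
Part (ii) now gives $\liminf\cR_\cW(\cD,s)\geq V_0(1+b_0)=V_0+B_0$.

\end{document}
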